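\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Narrowing the Phase Transition for Rational Pavlov on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational Pavlov is a strategy for the Iterated Prisoner's Dilemma in which, after
a mutual defection, each player forgives with probability $p$. For $n$ players on
a cycle, Dyer and Mohanaraj showed that cooperation emerges in $O(n\log n)$ steps
if $p\ge0.870$, and takes exponential time from the all-defect state if $p$ is
below an unspecified constant. We prove the $O(n\log n)$ bound for all $p\ge2/3$.
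We prove the exponential bound for all $p\le0.45$, from any initial state, with
failure probability exponentially small in the initial number of defectors. We
also show that, for each fixed $p>0$, the time from the all-defect state is with
high probability either asymptotic to a constant multiple of $n\log n$ or larger
than $n^{1.3}$. Whether there is a single threshold between $0.45$ and $2/3$
remains open.
\end{abstract}

\section{Introduction}

\subsection{Overview}

In the Iterated Prisoner's Dilemma (IPD), players repeatedly choose between
cooperation and defection. A player using the \emph{Pavlov} strategy cooperates
exactly when both players made the same choice in his last game. So he always
forgives a mutual defection, and a persistent defector can take advantage of
this. Dyer and Mohanaraj~\cite{DM} proposed forgiving only with probability $p$,
and called the new strategy \emph{Rational Pavlov} (RP). A smaller $p$ gives
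better protection, but may stop a population from learning to cooperate in any
reasonable time. This paper is about how small $p$ can be when the population
forms a cycle.

\subsection{Rational Pavlov on the cycle}

There is one player at each vertex of a cycle of length $n\ge3$, and each is
currently a cooperator or a defector. In one \emph{step}, a uniformly random edge
is updated as follows. Two cooperators remain cooperators. A cooperator and a
defector both become defectors. Of two defectors, each independently becomes a
cooperator with probability $p$. The all-cooperate state is absorbing, and we
write $T$ for the number of steps needed to reach it.

\subsection{Previous work}

For $p=1$, Dyer, Goldberg, Greenhill, Istrate and Jerrum~\cite{DGGIJ} proved that
$T$ is $O(n\log n)$. Dyer and Mohanaraj~\cite[Theorem~1]{DM} extended this to
$p\ge0.870$ by assigning weights to runs of defectors. Their Theorem~2 says that
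$T$ is exponential from the all-defect state when $p\le p_1$, for a constant
$p_1>0$ which they do not estimate. Their simulations point to a sharp transition
between $0.5$ and $0.6$. We know of no later improvement of either theorem.

RP also belongs to a well-studied family of particle systems. If defectors are
regarded as particles, it has annihilation rate $a=p^2$, birth rate $b=1$,
coalescence rate $p(1-p)$, and no death or exclusion. For such systems
Sudbury~\cite{Su00} obtained survival on the infinite line, with positive
probability, when $b>6a$. For RP this reads $p<1/\sqrt6\approx0.408$, and it is
the closest result we know to our Theorem~\ref{thm:slow}. Sharpness of the
transition is known for classes of monotone or additive systems~\cite{BDM,CS}.
RP is not monotone, since a defector needs a defecting neighbour in order to
change.

We borrow several ideas from this literature. The self-duality in
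Lemma~\ref{lem:dual} is a case of the dualities of Sudbury and Lloyd~\cite{SL95},
who also related duality to thinning~\cite{SL97}. Correcting the position of the
rightmost particle by a function of the pattern behind it is the method of
Ziezold and Grillenberger~\cite{ZG}, adapted to non-monotone systems by
Sudbury~\cite{Su98}. Our supermartingale for small $p$, like that of~\cite{Su00},
descends from the one of Holley and Liggett~\cite{HL}. We write it as a product
of matrices and verify it by a telescoping sum, in the manner of Derrida, Evans,
Hakim and Pasquier~\cite{DEHP}. The submultiplicativity argument in
Section~\ref{s:rate} is standard for the contact process. What we add is the two
potential functions themselves, and a comparison between initial states
(Lemma~\ref{lem:compare}) which takes the place of monotonicity on the cycle.

\subsection{Preliminaries}

We identify a state with its set $A$ of defectors, and also with a binary word in
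which $1$ is a defector and $0$ a cooperator. In the proofs, each edge is updated
at the rings of its own Poisson clock of rate $1$, and $A_t$ is the state at time
$t$ when $A_0=A$. The number of steps up to time $t$ is then a Poisson variable
$\mathrm{Po}(nt)$. We will use the bound
$\Pr(\mathrm{Po}(\mu)\ge k)\le e^{2\mu-k}$.

The same rules define a process on finite subsets of the line $\Z$, whose
generator we denote by $\cL$. Its defectors stay within an interval each end of
which moves outwards at rate $1$. Hence, if $A$ lies in an arc of $j$ vertices,
the processes on the cycle and on the line can be coupled so that
\begin{equation}\label{e:wrap}
\Pr(\text{they differ by time }t)\le\Pr(\mathrm{Po}(2t)\ge n-j-1)\le e^{4t-n+j+1}.
\end{equation}

The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line. An event holds \emph{with high probability} (w.h.p.) if its
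probability tends to $1$ as $n\to\infty$. Our results are as follows.

\begin{theorem}\label{thm:fast}
There is an absolute constant $\omega>0$ such that, for $2/3\le p\le1$, every
$n\ge3$, every initial state and every $0<\varepsilon<1$,
\[
\Pr\Bigl(T>\frac n\omega\log\frac n\varepsilon\Bigr)\le\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
There are absolute constants $c,C>0$ such that, for $0\le p\le0.45$, every
$n\ge3$ and every initial state with $k$ defectors,
\[
\Pr(T\le e^{cn})\le Ce^{-ck}.
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
For each fixed $0<p\le1$ there is a number $\gamma(p)\in[0,2]$, positive when
$p\ge2/3$, with the following properties.
\begin{enumerate}
\item[(i)] If $\gamma(p)>0$ then, from the all-defect state,
$T/(n\log n)\to1/\gamma(p)$ in probability. Moreover, for each $\varepsilon>0$,
$T\le(1+\varepsilon)n\log n/\gamma(p)$ w.h.p., uniformly over initial states.
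\item[(ii)] If $\gamma(p)=0$ then, from the all-defect state, $T>n^{1.3}$ w.h.p.
\end{enumerate}
\end{theorem}

These theorems are proved in Sections~\ref{s:fast}, \ref{s:slow} and~\ref{s:rate}
respectively. Section~\ref{s:conclusion} describes what is left open.

\section{Fast convergence on the cycle}\label{s:fast}

The potential function of~\cite{DM} has to decrease on every run of defectors.
Duality lets us ask for less. It is enough that the defectors descended from a
single defector die out quickly, and for this we need only watch the two ends of
the group.

\subsection{Analysis}

The next lemma holds for all $p$, both on the cycle and for finite sets on the
line. We write $B^x_t$ for the process started from $\{x\}$, and take $0^0=1$.

\begin{lemma}\label{lem:dual}
For all states $A,B$ and all $t\ge0$,
\begin{equation}\label{e:dual}
\E(-p)^{|A_t\cap B|}=\E(-p)^{|A\cap B_t|}.
\end{equation}
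Consequently
\begin{equation}\label{e:site}
\tfrac12\Pr(|A\cap B^x_t|\text{ is odd})\le\Pr(x\in A_t)
\le\Pr(A\cap B^x_t\ne\emptyset).
\end{equation}
\end{lemma}

\begin{proof}
Suppose an edge has $i$ endpoints in $A$ and $j$ in $B$, and let $A'$ result from
updating it in $A$. Its endpoints belong to $A'$ independently, with probability
$0$, $1$ or $1-p$ according as $i=0$, $1$ or $2$. In each case an endpoint $y$
satisfies $\E(-p)^{\mathbf 1\{y\in A'\}}=(-p)^i$. So the edge contributes a
factor $(-p)^{ij}$ to $\E(-p)^{|A'\cap B|}$. Updating it in $B$ gives the same
factor. Thus the transition matrix $K$ on the cycle and the matrix
$H(A,B)=(-p)^{|A\cap B|}$ satisfy $KH=HK^{\mathsf T}$, which gives~\eqref{e:dual}.
For the line, let $n\to\infty$ and use~\eqref{e:wrap}.

Taking $B=\{x\}$ gives $(1+p)\Pr(x\in A_t)=\E[1-(-p)^{|A\cap B^x_t|}]$. The number
$1-(-p)^k$ lies in $[0,1+p]$, vanishes for $k=0$, and is at least $1$ for odd $k$.
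This proves~\eqref{e:site}.
\end{proof}

\subsection{The weights}

Let $A\subset\Z$ be finite and nonempty, and read its word leftwards from
$\max A$. The twenty \emph{patterns} in Table~\ref{t:weights} have the property
that every infinite word beginning with $1$ has exactly one of them as a prefix.
Let $\phi(A)$ be the weight of this pattern, and put
\[
R(A)=1000\max A+\phi(A).
\]

\begin{table}[ht]
\centering\small
\[
\begin{array}{lr|rrrr|rrrr}
&&\multicolumn{4}{c|}{\text{next symbol }0}&\multicolumn{4}{c}{\text{next symbol }1}\\
\text{pattern}&\text{weight}&U&V&W&\Sigma&U&V&W&\Sigma\\ \hline
100000 & -75 & -332&0&0&-2988 & -3&0&0&-27\\
100001 & 85 & -3&0&0&-27 & -3&-160&-160&-987\\
10001 & 220 & -3&0&0&-27 & -53&-135&-295&-1927\\
10010 & 314 & -3&0&0&-27 & -41&0&0&-369\\
10011 & 276 & 61&-18&-351&-891 & 61&20&-153&-23\\
1010 & 313 & -32&0&0&-288 & -1&0&0&-9\\
1011 & 288 & -20&51&-203&-890 & 10&38&-43&-6\\
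1100000&-741 & 2398&332&-6945&-5534 & 2567&332&-5945&-13\\
1100001&-572 & 2236&154&-5114&-24 & 2236&-15&-5559&-2142\\
110001 &-396 & 1883&97&-4290&-19 & 1883&-79&-4911&-2855\\
110010 &-223 & 1541&-20&-3463&-23 & 1491&-20&-3464&-477\\
110011 &-273 & 1741&-31&-4283&-1525 & 1741&19&-3938&-45\\
11010 & -88 & 1174&-197&-2598&-220 & 1196&-197&-2599&-26\\
11011 &-126 & 1416&-243&-3408&-1374 & 1416&-255&-3068&-38\\
111000 & -42 & 994&-1519&-1906&-1716 & 1046&-1174&-1771&-18\\
111001 & 10 & 948&-1033&-1621&-18 & 948&-1135&-1711&-582\\
11101 & 38 & 871&-837&-1543&-7 & 871&-953&-1648&-659\\
111100 & -45 & 1090&-414&-2688&-1770 & 1120&-362&-2346&-28\\
111101 & -15 & 1045&-462&-2125&-19 & 1045&-492&-2193&-351\\
11111 & 0 & 1000&-660&-1951&-124 & 1000&-630&-2032&-388
\end{array}
\]
\caption{The weights and the coefficients~\eqref{e:UVW}. Here $\Sigma=9U+2V+4W$.
All entries are exact.}\label{t:weights}
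\end{table}

To bound the changes in $R$, give an infinite word with exactly $j$ leading zeros
the value $-1000j$ plus the weight of the pattern starting at its first $1$. For a
finite word $v$, let $\Phi(v)$ be the largest value of a nonzero infinite
extension of $v$. For example, $\Phi(11100)=10$, $\Phi(000110)=-3088$ and
$\Phi(00000000)=-7686$.

Now let $v$ be a pattern followed by one further symbol. Write $v^{i,\sigma\tau}$
for $v$ with its symbols in positions $i,i+1$ replaced by $\sigma\tau$. Summing
over adjacent positions within $v$, define
\begin{equation}\label{e:UVW}
\begin{aligned}
U&=1000+\Phi(1v)-\Phi(v)+\sum_{i:\,v_i\ne v_{i+1}}\bigl(\Phi(v^{i,11})-\Phi(v)\bigr),\\
V&=\sum_{i:\,v_i=v_{i+1}=1}\bigl(\Phi(v^{i,01})+\Phi(v^{i,10})-2\Phi(v)\bigr),\\
W&=\sum_{i:\,v_i=v_{i+1}=1}\bigl(\Phi(v^{i,00})-\Phi(v)\bigr).
\end{aligned}
\end{equation}
Table~\ref{t:weights} lists these integers for all forty words $v$. For instance,
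$v=111010$ has $\Phi(v)=38$ and
\begin{align*}
U&=(1000-15-38)+2(0-38)=871,\\
V&=(-1088+313-76)+(313-223-76)=-837,\\
W&=(-1687-38)+(220-38)=-1543.
\end{align*}

\begin{lemma}\label{lem:table}
For each of the forty words, and $2/3\le p\le1$, we have
$U+p(1-p)V+p^2W\le-2/3$.
\end{lemma}

\begin{proof}
At $p=2/3$ the left side is $\Sigma/9$, and $\Sigma\le-6$ throughout the table.
The table also shows that $W\le\min(V,0)$. So, for $p\ge1/2$, the derivative in
$p$ is $(1-2p)V+2pW\le W\le0$.
\end{proof}

\begin{lemma}\label{lem:decay}
On the line, $\Pr(B^0_t\ne\emptyset)\le Ce^{-ct}$ for $2/3\le p\le1$ and $t\ge0$.
\end{lemma}

\begin{proof}
Let $A\ne\emptyset$, and let $v$ consist of the pattern of $A$ and the next
symbol. To each transition from $A$ we attach a number $\delta$. For the edge
$\{\max A,\max A+1\}$ it is $1000+\Phi(1v)-\Phi(v)$. For a transition on an edge
within $v$, turning $v$ into $v'$, it is $\Phi(v')-\Phi(v)$. All other transitions
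leave both $\max A$ and the pattern unchanged, and get $\delta=0$. In every case
$R$ increases by at most $\delta$, provided the new state is nonempty. The sum of
the $\delta$'s, weighted by the transition rates $q$, is $U+p(1-p)V+p^2W$. Also
$|\delta|\le7000$, and at most eight edges have a transition with $\delta\ne0$.

Define $\delta'$ in the same way from the reflected set $-A$. For
$0<\eta\le1/14000$, put
\[
F(A)=\exp\bigl(\eta(R(A)+R(-A))\bigr),\qquad F(\emptyset)=0 .
\]
Each transition, including one to $\emptyset$, multiplies $F$ by at most
$e^{\eta(\delta+\delta')}$. Since $e^y-1\le y+y^2$ for $|y|\le1$,
Lemma~\ref{lem:table} gives
\[
\frac{\cL F(A)}{F(A)}\le\sum q\,\bigl(e^{\eta(\delta+\delta')}-1\bigr)
\le-\tfrac43\eta+16(14000\eta)^2\le-\eta
\]
for a small enough absolute constant $\eta$. Therefore
$\E F(B^0_t)\le e^{-\eta t}F(\{0\})$. The lemma follows, because
$F\ge e^{-1482\eta}$ on nonempty sets.
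\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fast}:}
By \eqref{e:site}, \eqref{e:wrap} and Lemma~\ref{lem:decay}, every initial state
on the cycle satisfies
\[
\Pr(A_t\ne\emptyset)\le n\bigl(Ce^{-ct}+e^{4t-n+2}\bigr).
\]
Take $t=(3/c)\log n$. More than $3nt$ steps occur by time $t$ with probability at
most $e^{-nt}$. So there is an absolute constant $K$ such that, for large $n$,
\begin{equation}\label{e:round}
\Pr(T>Kn\log n)\le1/n\quad\text{from every initial state.}
\end{equation}
From any nonempty state, the number of defectors falls within two steps with
probability at least $(2/3)^2/n^2$. Hence we can enlarge $K$ so
that~\eqref{e:round} also holds for the finitely many remaining $n\ge3$. By the
Markov property, $\Pr(T>jKn\log n)\le n^{-j}$ for integers $j\ge1$. Now take
$j=\lceil\log(1/\varepsilon)/\log n\rceil\le\log(n/\varepsilon)/\log n$ and
$\omega=1/K$. \hfill$\square$

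\section{Slow convergence on the cycle}\label{s:slow}

We first construct a function $f$ on finite subsets of the line which is
exponentially small in $|A|$ and satisfies $\cL f\le0$. From it we deduce that the
number of defectors grows linearly unless they die out. We then return to the
cycle, and show that any moderate number of defectors is very likely to double.

\subsection{Problem formulation}

We use one of two sets of constants, depending on $p$:
\[
\begin{array}{ll|ccccc}
&&\bar p&\kappa&\alpha&d&s\\ \hline
\text{Case I:}&0\le p\le0.4&0.4&0&0.4&0.4&0.29\\
\text{Case II:}&0.4<p\le0.45&0.45&1/15&0.4335&0.4035&0.298
\end{array}
\]
Put $\beta=\bar p^{\,2}/2$, $\alpha'=(1+\kappa)\alpha-\kappa$ and $\theta=d+2s$.
In both cases $\theta\le0.9995$, $s\le\alpha'\le d\le\alpha$, and
\begin{equation}\label{e:constants}
\alpha=\bar p(1-\kappa)+2\beta\kappa,\qquad \alpha-d=\bar p\kappa,\qquad
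s^2\ge\beta-\bar p\kappa\alpha+\beta\kappa^2(1-\alpha).
\end{equation}
(The inequality reads $0.0841\ge0.08$ in Case~I and $0.088804\ge0.0885$ in
Case~II.)

Consider square-summable sequences $\ell=(\ell_0,\ell_1,\dots)$, with coordinate
vectors $\e_0,\e_1,\dots$ and inner product
$\langle\ell,r\rangle=\ell_0r_0+\beta\sum_{k\ge1}\ell_kr_k$. We represent a
defector by an operator $M_1$ and a cooperator by an operator $M_0$, where
\begin{align*}
M_1\ell&=\bigl(\beta\ell_1,\ \ \ell_0+\alpha\ell_1+s\ell_2,\ \
 s\ell_1+d\ell_2+s\ell_3,\ \dots\bigr),\\
M_0\ell&=\bigl(\ell_0+(1+\kappa)\beta\ell_1,\ \ \alpha'\ell_1+s\ell_2,\ \
 (1+\kappa)s\ell_1+d\ell_2+s\ell_3,\ \dots\bigr),
\end{align*}
and in both cases coordinate $k\ge3$ is $s\ell_{k-1}+d\ell_k+s\ell_{k+1}$. Both
matrices have nonnegative entries, $M_0\e_0=\e_0$, and
\begin{equation}\label{e:P}
M_0-M_1=(I-M_1)P,\qquad\text{where }P\ell=(\ell_0,-\kappa\ell_1,0,0,\dots).
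\end{equation}
The operator $M_1$ is self-adjoint. The positive sequence $y=(\frac15,1,1,\dots)$
satisfies $M_1y\le\theta y$, so $\|M_1\|\le\theta<1$ by the Schur test. Thus
\[
\Gamma(\ell,r)=\langle\ell,(I-M_1)^{-1}r\rangle=\sum_{j\ge0}\langle\ell,M_1^jr\rangle
\]
is another inner product. By~\eqref{e:P},
\begin{equation}\label{e:diff}
\Gamma(\ell,(M_0-M_1)r)=\langle\ell,Pr\rangle ,
\end{equation}
so both $M_1$ and $M_0$ are self-adjoint for $\Gamma$.

For finite $A\subset\Z$, let $\sigma_x=\mathbf 1\{x\in A\}$, choose an interval
$[a,b]\supseteq A$, and define
\[
f(A)=\Gamma(\e_0,\,M_{\sigma_a}M_{\sigma_{a+1}}\cdots M_{\sigma_b}\e_0).
\]
This does not depend on the interval, since $M_0$ is self-adjoint for $\Gamma$ and
fixes $\e_0$. When $\kappa=0$, the difference $M_0-M_1$ has rank one, which
corresponds to the renewal structure in~\cite{HL}. When $\kappa>0$, adding a
defector can increase $f$. This reflects the lack of monotonicity in RP, and is
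what allows us to reach $0.45$.

\subsection{The analysis}

\begin{lemma}\label{lem:size}
For every finite $A$, we have $\beta^{|A|}\le f(A)\le\theta^{|A|}f(\emptyset)$.
\end{lemma}

\begin{proof}
In the norm given by $\Gamma$, the operator $M_1$ still has norm at most $\theta$.
For the upper bound it is therefore enough to show that $M_0$ has norm at most
$1$. By~\eqref{e:diff},
\begin{align*}
\Gamma(\ell,(I-M_0)\ell)&=\langle\ell,(I-P)\ell\rangle,\\
\Gamma(\ell,(I+M_0)\ell)&=\bigl\langle\ell,\bigl((I+M_1)(I-M_1)^{-1}+P\bigr)\ell\bigr\rangle .
\end{align*}
The first expression is nonnegative. After normalising the $\e_k$, the matrix
$M_1$ is tridiagonal, with nonnegative diagonal and off-diagonal entries
$\sqrt\beta,s<1/3$. So $M_1\ge-\frac23I$, and
$(I+M_1)(I-M_1)^{-1}\ge\frac15I$. Since $\kappa<\frac15$, the second expression
is nonnegative too.

For the lower bound, choose $a\notin A$. Then $f(A)$ is at least the $(0,0)$ entry
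of $M_{\sigma_a}\cdots M_{\sigma_b}$, which is a sum of nonnegative weights of
paths of indices. Reading from $b$ down to $a$, consider the following path. From
index $0$, it stays at $0$ at a cooperator and moves to $1$ at a defector, with
weight $1$. From index $1$, it always returns to $0$, with weight at least
$\beta$. This path ends at $0$ and makes at most $|A|$ returns.
\end{proof}

Let $\cK$ be the set of finitely supported $\ell\ge0$ such that $\ell_k/(11k-1)$
is non-increasing for $k\ge1$ and, in Case~II only, $\ell_2\le21\ell_0$. Then
$\e_0\in\cK$, and every $\ell\in\cK$ satisfies
\begin{equation}\label{e:cone}
\ell_1/10\ \ge\ \ell_2/21\ \ge\ \ell_3/32 .
\end{equation}

\begin{lemma}\label{lem:cone}
Both $M_0$ and $M_1$ map $\cK$ into itself.
\end{lemma}

\begin{proof}
Let $\ell\in\cK$, and let $\ell'$ be either image. Put $\xi_k=\ell_k/(11k-1)$ and
$\xi'_k=\ell'_k/(11k-1)$. For $k\ge2$,
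\[
\xi_k'\ge s\,\frac{11k-12}{11k-1}\,\xi_{k-1}+d\,\xi_k+s\,\frac{11k+10}{11k-1}\,\xi_{k+1},
\]
with equality for $k\ge3$. The three coefficients sum to $\theta$, the first is at
most $s$, and the last is at most $2s$. Hence, for $k\ge2$,
\[
\xi'_k\ge\theta\xi_k-2s(\xi_k-\xi_{k+1}),\qquad
\xi'_{k+1}\le\theta\xi_{k+1}+s(\xi_k-\xi_{k+1}),
\]
and $\xi'_k\ge\xi'_{k+1}$ follows from $\theta\ge3s$. Next,
\[
\xi'_1\ge\alpha'\xi_1+\tfrac{21}{10}s\xi_2,\qquad
\xi'_2\le\tfrac{10}{21}(1+\kappa)s\xi_1+\bigl(d+\tfrac{32}{21}s\bigr)\xi_2 .
\]
In the difference $\xi_1$ has a positive coefficient, so
$\xi'_1-\xi'_2\ge\bigl(\alpha'-d+s(\frac1{10}-\frac{10}{21}\kappa)\bigr)\xi_2$.
The factor multiplying $\xi_2$ exceeds $0.01$ in both cases. Finally, in Case~II,
\[
\ell'_2\le\bigl((1+\kappa)s+2.1d+3.2s\bigr)\ell_1\le2.12\,\ell_1
\le21\beta\ell_1\le21\ell'_0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:super}
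If $0\le p\le0.45$, then $\cL f(A)\le0$ for every finite $A$.
\end{lemma}

\begin{proof}
For $x\in\Z$, define
\[
\ell^x=M_{\sigma_{x-1}}M_{\sigma_{x-2}}\cdots\e_0,\qquad
r^x=M_{\sigma_{x+1}}M_{\sigma_{x+2}}\cdots\e_0,
\]
where each product is continued until it has passed all of $A$. These vectors lie
in $\cK$, by Lemma~\ref{lem:cone}. Fix an edge $\{x,x+1\}$, and write
$\ell=\ell^x$, $r=r^{x+1}$ and $[jk]=\ell_jr_k+\ell_kr_j$.

\smallskip\noindent\textbf{The contribution of an edge.}
If the edge is given the state $\sigma\tau$, then $f$ takes the value
$f_{\sigma\tau}=\Gamma(M_\sigma\ell,M_\tau r)$. By \eqref{e:P}
and~\eqref{e:diff},
\begin{gather*}
f_{10}-f_{11}=\langle M_1\ell,Pr\rangle=\beta G,\qquad f_{01}-f_{11}=\beta G^*,\\
f_{00}-f_{10}-f_{01}+f_{11}=\langle(I-M_1)P\ell,Pr\rangle=Y,
\end{gather*}
where $G^*$ is $G$ with $\ell$ and $r$ interchanged, and
\[
G=\ell_1r_0-\kappa(\ell_0+\alpha\ell_1+s\ell_2)r_1,\qquad
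Y=\ell_0r_0+\beta\kappa[01]+\beta\kappa^2(1-\alpha)\ell_1r_1\ge0 .
\]
Let $\lambda=p/\bar p\in[0,1]$, so that $p^2/\beta=2\lambda^2$. According as its
state is $00$, $10$, $01$ or $11$, the edge contributes to $-\cL f(A)/\beta$ the
amount
\begin{equation}\label{e:contrib}
0,\qquad G,\qquad G^*,\qquad-\lambda\bar p\,(G+G^*)-2\lambda^2Y .
\end{equation}

\smallskip\noindent\textbf{A telescoping sum.}
Define antisymmetric forms
\[
Q_0(\ell,r)=s\sum_{k\ge1}(\ell_{k+1}r_k-\ell_kr_{k+1}),\qquad
Q_1(\ell,r)=Q_0(\ell,r)+\ell_1r_0-\ell_0r_1,
\]
and let $J_x=Q_{\sigma_x}(\ell^x,r^x)$. If $x$ lies to the left or to the right of
all of $A$, then $\sigma_x=0$ and one of the arguments is $\e_0$, so $J_x=0$. We
may therefore add $\lambda(J_{x+1}-J_x)$ to the contribution of each edge without
changing the total. We will show that every contribution is then nonnegative.

For an edge in state $\sigma\tau$, the difference $J_{x+1}-J_x$ equals
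$\Delta_{\sigma\tau}=Q_\tau(M_\sigma\ell,r)-Q_\sigma(\ell,M_\tau r)$. To compute
it, let $Z$ be the tridiagonal matrix on the coordinates $k\ge1$ with constant
entries $s,d,s$. All but the boundary terms cancel in
$Q_0(Z\ell,r)-Q_0(\ell,Zr)$, leaving $2s^2\ell_1r_1$. On the coordinates $k\ge1$,
\[
M_1\ell=Z\ell+(\ell_0+(\alpha-d)\ell_1)\e_1,\qquad
M_0\ell=Z\ell+(\alpha'-d)\ell_1\e_1+\kappa s\ell_1\e_2 .
\]
Since $Q_0(\e_1,r)=-sr_2$ and $Q_0(\e_2,r)=s(r_1-r_3)$, we obtain
\begin{align*}
\Delta_{00}&=2(1+\kappa)s^2\ell_1r_1+s(d-\alpha')[12]-\kappa s^2[13],\\
\Delta_{11}&=2\ell_0r_0+\alpha[01]+2(s^2-\beta)\ell_1r_1-s(\alpha-d)[12],\\
\Delta_{10}&=\alpha'\ell_0r_1-\ell_1r_0+\bigl((2+\kappa)s^2-(1+\kappa)\beta\bigr)\ell_1r_1\\
&\qquad-s(\alpha-d)\ell_1r_2+s(d-\alpha')\ell_2r_1-\kappa s^2\ell_3r_1 .
\end{align*}

\smallskip\noindent\textbf{An edge in state $00$.}
By~\eqref{e:cone}, $[13]\le6.4\,\ell_1r_1$. So
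$\Delta_{00}\ge(2-4.4\kappa)s^2\ell_1r_1\ge0$.

\smallskip\noindent\textbf{An edge in state $11$.}
As $\lambda^2\le\lambda$, the new contribution is at least
$\lambda(\Delta_{11}-\bar p(G+G^*)-2Y)$. Now
\begin{align*}
\bar p(G+G^*)+2Y={}&2\ell_0r_0+\bigl(\bar p(1-\kappa)+2\beta\kappa\bigr)[01]\\
&+2\bigl(\beta\kappa^2(1-\alpha)-\bar p\kappa\alpha\bigr)\ell_1r_1-\bar p\kappa s[12],
\end{align*}
and this is at most $\Delta_{11}$ by~\eqref{e:constants}.

\smallskip\noindent\textbf{An edge in state $10$ or $01$.}
By symmetry we consider only $10$. The new contribution is
$\lambda N+(1-\lambda)G$, where
\begin{align*}
N=G+\Delta_{10}={}&(\alpha'-\kappa)\ell_0r_1
+\bigl((2+\kappa)s^2-(1+\kappa)\beta-\kappa\alpha\bigr)\ell_1r_1\\
&-s(\alpha-d)\ell_1r_2-s\bigl((1+\kappa)\alpha-d\bigr)\ell_2r_1-\kappa s^2\ell_3r_1 .
\end{align*}
In Case~I, $N=0.4\,\ell_0r_1+0.0882\,\ell_1r_1$ and $G=\ell_1r_0$ are both
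nonnegative. In Case~II, we must show that $N+\mu G\ge0$, where
$\mu=(1-\lambda)/\lambda\in[0,\frac18]$. Substituting the constants, and using
$r_0\ge r_2/21$, gives
\begin{align*}
N&\ge(0.329\,\ell_0+0.0466\,\ell_1-0.0176\,\ell_2-0.006\,\ell_3)r_1-0.00894\,\ell_1r_2,\\
G&\ge-(0.067\,\ell_0+0.029\,\ell_1+0.02\,\ell_2)r_1+\ell_1r_2/21 .
\end{align*}
The combined coefficient of $\ell_1r_2$ is $\mu/21-0.00894<0$, so we may replace
$r_2$ by its upper bound $2.1r_1$. Thus $N+\mu G$ is at least $r_1$ times
\[
(0.329-0.067\mu)\ell_0+(0.0278+0.07\mu)\ell_1-(0.0176+0.02\mu)\ell_2-0.006\,\ell_3 .
\]
By $\ell_0\ge\ell_2/21$ and~\eqref{e:cone}, this is at least
$(0.0454+0.213\mu)\ell_2/21\ge0$.
\end{proof}

\begin{lemma}\label{lem:growth}
There is an absolute constant $\delta>0$ such that, on the line, for
$0\le p\le0.45$, all finite $A$ and all $t\ge0$,
\[
\Pr(A_t=\emptyset)\le0.9995^{|A|},\qquad\Pr(0<|A_t|<\delta t)\le Ce^{-\delta t}.
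\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:size} and~\ref{lem:super}, $f(A_t)$ is a bounded positive
supermartingale. So $\Pr(A_t=\emptyset)\le f(A)/f(\emptyset)\le\theta^{|A|}$. For
the second bound we turn $f$ into a function with strictly negative drift.

Let $A\ne\emptyset$ and $m=\max A$. Put $\chi(A)=1$ if $m-1\notin A$, and
$\chi(A)=0$ otherwise. Put $\chi(\emptyset)=0$. We claim that
\begin{equation}\label{e:drop}
f(A\cup\{m+1\})\le(1-c)f(A)\qquad\text{if }\chi(A)=0 .
\end{equation}
Let $w=\ell^{m-1}$, $y=M_1w$ and $v=M_1y$, all of which lie in $\cK$. Then
$f(A)=\Gamma(v,\e_0)$ and $f(A\cup\{m+1\})=\Gamma(v,M_1\e_0)=f(A)-v_0$. Since
$y_0=\beta w_1\le\beta y_1/\alpha$ and $y_2\le2.1y_1$, we have
$v_1\le2y_1=2v_0/\beta$. Hence $v_k\le C(k+1)v_0$ for all $k$. The vector
$M_1^j\e_0$ has norm at most $\theta^j$ and is supported on $\{0,\dots,j\}$.
Therefore $f(A)\le Cv_0\sum_j(j+1)^2\theta^j$, which proves~\eqref{e:drop}.

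For a transition $A\to A'$ of rate $q$, write $u=\sqrt{f(A')/f(A)}$, and let
$S=\sum q(u-1)^2$. Lemma~\ref{lem:super} says that $\sum q(u^2-1)\le0$, and so
$\sum q(u-1)\le-S/2$. Only three edges can change $\chi$. Thus, for
$F=(1+\eta\chi)\sqrt f$ with $0<\eta<1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{\cL F(A)}{\sqrt{f(A)}}
&=(1+\eta\chi(A))\sum q(u-1)+\eta\,\cL\chi(A)+\eta\sum q(u-1)(\chi(A')-\chi(A))\\
&\le-S/2+\eta\,\cL\chi(A)+\eta\sqrt{3S}\ \le\ -S/4+\eta\,\cL\chi(A)+3\eta^2 .
\end{align*}
If $\chi(A)=1$, then $\cL\chi(A)\le-1$, because of the edge $\{m,m+1\}$. If
$\chi(A)=0$, then $\cL\chi(A)\le3$, and $S\ge c$ by~\eqref{e:drop}. So, for a
small absolute constant $\eta$, we have $\cL F\le-\eta F/4$ on nonempty sets. It
follows that $\E[F(A_t);A_t\ne\emptyset]\le Ce^{-\eta t/4}$. Since
$F(A_t)\ge\beta^{|A_t|/2}$, Markov's inequality gives the second bound for small
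enough $\delta$.
\end{proof}

We now return to the cycle. We would like to discard the defectors outside an
arc, so that Lemma~\ref{lem:growth} applies. Without monotonicity this needs
justification. The next lemma allows it, if we also discard a random fraction of
the others.

\begin{lemma}\label{lem:compare}
Let $A'\subseteq A$, and let $A''$ contain each element of $A'$ independently with
probability $(1-p)/(1+p)$. Then $\E z^{|A_t|}\le\E z^{|A''_t|}$ for all
$0\le z\le1$ and $t\ge0$.
\end{lemma}

\begin{proof}
Let $B$ contain each vertex of the cycle with probability $(1-z)/(1+p)$,
independently of everything else. For any fixed set $X$, we have
$\E(-p)^{|X\cap B|}=z^{|X|}$ and $\E(-p)^{|A''\cap X|}=p^{|A'\cap X|}$. Two
applications of~\eqref{e:dual} now give
\[
\E z^{|A_t|}=\E(-p)^{|A\cap B_t|}\le\E p^{|A'\cap B_t|}
=\E(-p)^{|A''\cap B_t|}=\E z^{|A''_t|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:double}
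There are absolute constants $K\ge1$ and $c_0>0$ such that, on the cycle, if
$0\le p\le0.45$, $1\le k\le n/(20K)$ and $|A|\ge k$, then
$\Pr(|A_{Kk}|<2k)\le Ce^{-c_0k}$.
\end{lemma}

\begin{proof}
Choose $A'\subseteq A$ with $|A'|\ge k/2$, lying in an arc of $\lceil n/2\rceil$
vertices, and let $A''$ be as in Lemma~\ref{lem:compare}. Since
$(1-p)/(1+p)\ge1/3$, we have $\E\,0.9995^{|A''|}\le e^{-2c_0k}$ for an absolute
constant $c_0>0$. Let $t=Kk\le n/20$ and $z=e^{-c_0/2}$. For the process started
from $A''$, the error in~\eqref{e:wrap} is at most $Ce^{-t}$. So
Lemmas~\ref{lem:growth} and~\ref{lem:compare} give
\[
\Pr(|A_t|<2k)\le z^{-2k}\,\E z^{|A''_t|}
\le e^{c_0k}\bigl(e^{-2c_0k}+Ce^{-\delta t}+z^{\delta t}+Ce^{-t}\bigr).
\]
This is at most $Ce^{-c_0k}$ when $K$ is a large enough constant.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:slow}:}
By enlarging $C$, we may assume that $k\ge1$ and $n\ge40K$. Put
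$k^*=\lfloor n/(20K)\rfloor$, $k_j=\min(2^jk,k^*)$ and
$m=\lceil e^{c_0k^*/2}\rceil$. Apply Lemma~\ref{lem:double} successively with
$k_0,k_1,\dots,k_{m-1}$, using the Markov property. The probability that some
round fails is at most
\[
C\sum_{j\ge0}e^{-c_02^jk}+Cme^{-c_0k^*}\le Ce^{-ck},
\]
since $k^*\ge n/(40K)\ge k/(40K)$. Each round lasts at least one unit of time, so
if none fails there are still defectors at time $m$. By then at least $m$ steps
have occurred, except with probability $\Pr(\mathrm{Po}(nm)<m)\le e^{-cn}$. As
$m\ge e^{cn}$, the theorem follows. \hfill$\square$

\begin{remark}
For $p\le0.45$ and large $n$, even one defector gives $T>e^{cn}$ with probability
bounded away from zero. To see this, fix $k$ with $Ce^{-ck}\le1/2$. While there
are between $1$ and $k-1$ defectors, the next change of state adds a defector with
probability at least $1/(2k)$. Once there are $k$, Theorem~\ref{thm:slow} applies.
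\end{remark}

\section{The rate of convergence}\label{s:rate}

In this section $p\in(0,1]$ is fixed. Let $g(t)=\E|B^0_t|$, for the process on
the line.

\begin{lemma}\label{lem:gamma}
The limit $\gamma=\gamma(p)=-\lim_{t\to\infty}t^{-1}\log g(t)$ exists and lies in
$[0,2]$. For large $t$,
\[
\Pr(|B^0_t|\text{ is odd})\ge c\,t^{-2}e^{-\gamma t}.
\]
\end{lemma}

\begin{proof}
Summing the upper bound in~\eqref{e:site} over $x$ gives $\E|A_t|\le|A|g(t)$.
Hence $g(t+t')\le g(t)g(t')$. Also $|B^0_t|$ is dominated by $1+\mathrm{Po}(2t)$,
and with probability $e^{-2t}$ neither edge at $0$ has rung by time $t$. So
$e^{-2t}\le g(t)\le1+2t$. By Fekete's lemma, $\gamma$ exists, lies in $[0,2]$, and
satisfies $g(t)\ge e^{-\gamma t}$ for all $t$. For large $t$, the event
$|B^0_t|>10t$ contributes at most $e^{-5t}$ to $g(t)$. Therefore
\[
\Pr(1\le|B^0_t|\le10t)\ge e^{-\gamma t}/(20t).
\]
Apply this at time $t-1/t$, and condition on the state $B$ at that time, where
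$1\le|B|\le10t$. If $|B|$ is odd then, with probability at least $e^{-20}$, no
edge meeting $B$ rings in the remaining time. If $|B|$ is even, let $m=\max B$.
With probability at least $c/t$, the edge $\{m,m+1\}$ rings exactly once and no
other edge meeting $B\cup\{m+1\}$ rings. In either event $|B^0_t|$ is odd.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rate}:}
Lemmas~\ref{lem:decay} and~\ref{lem:gamma} together show that $\gamma>0$ for
$p\ge2/3$. By \eqref{e:site} and~\eqref{e:wrap}, every initial state on the cycle
satisfies
\[
\Pr(A_t\ne\emptyset)\le n\bigl(g(t)+e^{4t-n+2}\bigr).
\]
This tends to $0$ if $t=K\log n$ with $K\gamma>1$.

Now start from the all-defect state, with $n$ large and
$\frac14\log n\le t\le2n^{0.3}$. By \eqref{e:site}, \eqref{e:wrap} and
Lemma~\ref{lem:gamma}, each vertex $x$ has
$\Pr(x\in A_t)\ge c\,t^{-2}e^{-\gamma t}$. Let $I_x$ be the state of $x$ at time
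$t$ when only the edges with both ends within distance $10t$ of $x$ are updated.
Traced backwards in time, the vertices which can influence $x$ stay within an
interval each end of which moves outwards at rate $1$. So $I_x$ differs from the
true state of $x$ with probability at most
$\Pr(\mathrm{Po}(2t)\ge10t-2)\le Ce^{-6t}$. Since $\gamma\le2$, it follows that
$\Pr(I_x=1)\ge c\,t^{-2}e^{-\gamma t}$.

Choose $\lfloor n/(30t)\rfloor$ vertices at mutual distances greater than $20t$.
Their variables $I_x$ are independent, and hence
\[
\Pr(A_t=\emptyset)\le\exp\bigl(-c\,n\,t^{-3}e^{-\gamma t}\bigr)+Cne^{-6t}.
\]
This tends to $0$ if $t=K\log n$ with $K\ge1/4$ and $K\gamma<1$. If $\gamma=0$, it
also tends to $0$ for $t=2n^{0.3}$. In all these cases the number of steps up to
time $t$ is $(1+o(1))nt$ w.h.p. This proves (i) and (ii). \hfill$\square$

\section{Conclusions and open problems}\label{s:conclusion}

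Players on a cycle can lower their probability of forgiveness to $2/3$ and still
reach cooperation in $O(n\log n)$ steps. If they lower it to $0.45$, a bounded
number of defectors is very likely to delay cooperation for an exponential time.
The interval between these values contains the range $0.5$--$0.6$ suggested by
the simulations in~\cite{DM}.

We have not proved that a single threshold separates the two behaviours. One
would need to show that $\{p:\gamma(p)>0\}$ is an interval, and that $T$ is
exponential for every $p$ below its left endpoint. Lemma~\ref{lem:compare}
compares different initial states, but we have no corresponding comparison
between different values of $p$. Longer patterns in Section~\ref{s:fast}, and an
operator $P$ of higher rank in Section~\ref{s:slow}, are natural ways to try to
narrow the interval further.

\begin{thebibliography}{99}

\bibitem{BDM} J.~B\'erard, B.~Dembin and L.~Mar\^ech\'e, \emph{Sharpness for
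monotone absorbing interacting particle systems}, arXiv:2510.11424, 2025.

\bibitem{CS} C.~Campailla and J.~M.~Swart, \emph{Equivalence of finite and
infinite survival and sharpness of the phase transition for additive particle
systems}, arXiv:2611.11441, 2026.

\bibitem{DEHP} B.~Derrida, M.~R.~Evans, V.~Hakim and V.~Pasquier, \emph{Exact
solution of a 1D asymmetric exclusion model using a matrix formulation},
J.~Phys.~A \textbf{26} (1993), 1493--1517.

\bibitem{DGGIJ} M.~Dyer, L.~A.~Goldberg, C.~Greenhill, G.~Istrate and M.~Jerrum,
\emph{Convergence of the Iterated Prisoner's Dilemma game}, Combin. Probab.
Comput. \textbf{11} (2002), 135--147.

\bibitem{DM} M.~Dyer and V.~Mohanaraj, \emph{The Iterated Prisoner's Dilemma on a
cycle}, arXiv:1102.3822, 2011.

\bibitem{HL} R.~Holley and T.~M.~Liggett, \emph{The survival of contact
processes}, Ann. Probab. \textbf{6} (1978), 198--206.

\bibitem{Su98} A.~Sudbury, \emph{A method for finding bounds on critical values
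for non-attractive interacting particle systems}, J.~Phys.~A \textbf{31} (1998),
8323--8331.

\bibitem{Su00} A.~Sudbury, \emph{The survival of nonattractive interacting
particle systems on $\Z$}, Ann. Probab. \textbf{28} (2000), 1149--1161.

\bibitem{SL95} A.~Sudbury and P.~Lloyd, \emph{Quantum operators in classical
probability theory. II: The concept of duality in interacting particle systems},
Ann. Probab. \textbf{23} (1995), 1816--1830.

\bibitem{SL97} A.~Sudbury and P.~Lloyd, \emph{Quantum operators in classical
probability theory. IV: Quasi-duality and thinnings of interacting particle
systems}, Ann. Probab. \textbf{25} (1997), 96--114.

\bibitem{ZG} H.~Ziezold and C.~Grillenberger, \emph{On the critical infection rate
of the one-dimensional basic contact process: numerical results}, J.~Appl.
Probab. \textbf{25} (1988), 1--8.

\end{thebibliography}
\end{document}
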